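# A Short Proof of the Convex Gaussian Approximation for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Fan & Wu (2025) base simultaneous inference for off-policy evaluation (OPE) on one theorem. It says that the sieve estimator of the Q-function is approximately Gaussian, uniformly over convex sets, when $K=o(N^{2/7}/\log N)$ basis functions are fitted to $N$ transitions. We give a short, self-contained proof. A single Lindeberg replacement, with the Hessian evaluated $O(\log N)$ steps in the past, takes the place of truncation, $m$-dependent approximation and Stein's method. A variance computation takes the place of matrix concentration. The proof covers the slightly wider range $K=o(N^{2/7}/\log^{6/7}N)$, any balance between the number and length of trajectories, and the bootstrap.

## 1 Introduction

Off-policy evaluation estimates the value of a target policy from data generated by another policy. A confidence band valid at all initial states requires the joint law of a growing number of estimated coefficients. Coverage is a convex constraint on those coefficients, so a Gaussian approximation over convex sets is the natural tool.

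Luo, Fan & Wu (2025), hereafter LFW, supply this tool in their Theorem 3.1. Their proof truncates the summands, replaces them by $m$-dependent ones, compares the resulting Gaussian laws, and applies the Stein's method theorem of Fang (2016). It also imports a smoothing inequality from Fang & Koike (2024) and two matrix concentration lemmas from Shi et al. (2022). This suggests a question:

*Can the same range of $K$ be reached with Taylor's formula and second moments?*

It can. The Bellman errors are martingale differences, so serial dependence affects only the quadratic term of a Taylor expansion. A delay in the argument of the Hessian removes it there.

### 1.1 Related work

We know of no other proof of the theorem. The relevant methods fall into three groups.

(i) *Weakly dependent sums.* Liu, Yang & Zhou (2025) approximate sums of time series over convex sets in dimension up to nearly $N^{2/5}$. They use both the route through Fang (2016) and a 2-Wasserstein bound. Luo & Zhou (2026) treat sieve M-regression.

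(ii) *Martingale replacement.* The method goes back to Lindeberg (1922), and smoothing by the remaining Gaussian summands appears in Bolthausen (1982) and Röllin (2018). Our Lemma A.2 adapts an idea used in dimension one by Dedecker, Merlevède & Rio (2009): match unconditional variances, and control conditional variances given the distant past. The closest multivariate argument is that of Srikant (2026). It uses Stein's and Poisson's equations, and its Markov chain bound leaves the dependence on dimension unspecified.

Among bounds with explicit dimension, that of Wu, Wei & Rinaldo (2026) requires $K\ll N^{1/5}$ here, and that of Wu (2026) requires deterministic total quadratic variation. For uniformly ergodic chains, Zhang & Xie (2026) obtain sharper Wasserstein bounds than ours, using Stein couplings and relative-score estimates.

(iii) *Gaussian perimeter.* Up to its constant, Lemma A.3 is the perimeter bound of Ball (1993) combined with Proposition A.1 of Nourdin, Peccati & Yang (2022). Our proof condenses the argument of Nazarov (2003); see also Raič (2019). The divergence identity in it underlies the "convex influence" used by Nadimpalli & Pascale (2025), and Zhilova (2026) uses the divergence theorem for the same purpose.

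The martingale representation of the estimator and the bound on $\Sigma^{-1}$ follow Shi et al. (2022).

### 1.2 Contributions

The techniques are classical. Our point is that their crudest forms already reach the exponent $2/7$.

1. We prove the theorem without quoting a central limit theorem, a perimeter bound or a matrix concentration inequality. The replacement and linearization errors are both of order $K^{3/2}N^{-1/2}$ up to logarithms, and passing to convex sets costs a factor $K^{1/4}$.
2. We cover the whole stated range $K=o(N^{2/7}/\log N)$ and a nonstationary start. The proof in LFW works with a stationary chain and concludes for $K=o(N^{2/7-c})$, $c>0$.
3. We make explicit the conventions on which the original proof relies, and show that they cannot simply be dropped (Remarks 3.1 and 3.2).

Section 2 fixes the model, Section 3 states the theorem, and Section 4 concludes. Supplement A contains the entire proof. Supplement B contains a counterexample, which the proof does not use.

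## 2 Preliminaries

The state space $\mathcal S\subset\mathbb R^d$ is compact and the action space is $\mathcal A=\{0,\dots,m-1\}$, with $d$ and $m$ fixed. Along a trajectory $(S_{0,t},A_{0,t},R_{0,t})_{t\ge0}$, each action is drawn from a fixed behavior policy given the current state. Given the past and $(S_{0,t},A_{0,t})=(s,a)$, the next state has law $\mathcal P(\cdot\mid s,a)$ and the reward has mean $r(s,a)$. The states then form a Markov chain, whose kernel we call $P$.

Let $Q$ be the Q-function of a target policy $\pi$ with discount $\gamma\in[0,1)$. By the Bellman equation,
$$\varepsilon_{0,t}=R_{0,t}+\gamma\sum_a\pi(a\mid S_{0,t+1})Q(S_{0,t+1},a)-Q(S_{0,t},A_{0,t})$$
has mean zero given the past and $(S_{0,t},A_{0,t})$.

We observe $T$ transitions $(S_{i,t},A_{i,t},R_{i,t},S_{i,t+1})$ from each of $n$ independent copies of the trajectory, and $N=nT\to\infty$. List the transitions one trajectory after another, with a single index $j=(i-1)T+t+1$. Let $\mathcal F_j$ be generated by the first $j$ transitions, and be trivial for $j\le0$.

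We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Constants, including those in $\lesssim$, do not depend on $n$, $T$ or $K$. The letter $Z$ denotes a standard Gaussian vector. For random vectors or their laws, put
$$\mathcal K(X,Y)=\sup_{\mathbb O\text{ convex}}|\mathbb P(X\in\mathbb O)-\mathbb P(Y\in\mathbb O)|,\qquad \mathcal W(X,Y)=\sup_{g\text{ 1-Lipschitz}}|\mathbb Eg(X)-\mathbb Eg(Y)|,$$
where convex sets are taken to be Borel.

## 3 Simultaneous inference for OPE

### 3.1 Q-learning with linear function approximation

Let $\Phi=(\Phi_1,\dots,\Phi_K)^\top$ be a basis with the normalization used by LFW:
$$\sup_s|\Phi(s)|^2\lesssim K,\qquad \Big\|\int_{\mathcal S}\Phi\Phi^\top\,ds\Big\|\lesssim1.\tag{3.1}$$
This is immediate for bounded orthonormal systems and for compactly supported orthonormal wavelets. For B-splines $B_k$ on a uniform grid and $\Phi_k=\sqrt K B_k$, it follows from $B_k\ge0$, $\sum_kB_k=1$ and $\int B_k\lesssim1/K$.

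Define the $mK$-vectors $\xi(s,a)=(\Phi(s)\mathbf 1\{a=a'\})_{a'\in\mathcal A}$ and $U(s)=(\Phi(s)\pi(a'\mid s))_{a'\in\mathcal A}$. For transition $j$ write $\xi_j=\xi(S_{i,t},A_{i,t})$ and $U_j=U(S_{i,t+1})$. The estimator and its sandwich covariance are given by
$$\hat\Sigma=\frac1N\sum_j\xi_j(\xi_j-\gamma U_j)^\top,\qquad \hat\beta=\hat\Sigma^{-1}\frac1N\sum_j\xi_jR_j,$$
$$\hat\varepsilon_j=R_j-(\xi_j-\gamma U_j)^\top\hat\beta,\qquad \hat\Omega=\frac1N\sum_j\hat\varepsilon_j^2\xi_j\xi_j^\top,\qquad\hat\Lambda=\hat\Sigma^{-1}\hat\Omega\hat\Sigma^{-\top}.$$
If $\hat\Sigma$ is singular, define $\hat\beta$ and $\hat\Lambda$ arbitrarily. The population versions are
$$\Sigma=\mathbb E\hat\Sigma,\qquad \Omega=\frac1N\sum_j\mathbb E\varepsilon_j^2\xi_j\xi_j^\top,\qquad \Lambda=\Sigma^{-1}\Omega\Sigma^{-\top}.$$

Let $\beta^*$ be the sieve coefficient of $Q$, with error $\epsilon_K=\sup_{s,a}|Q(s,a)-\xi(s,a)^\top\beta^*|$, and put $\hat\theta=\hat\beta-\beta^*$. The residual
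$$e_j=R_j-(\xi_j-\gamma U_j)^\top\beta^*-\varepsilon_j$$
does not involve the reward and satisfies $|e_j|\le2\epsilon_K$. We collect the quantities to be averaged into one long vector,
$$H_j=\big(\xi_j\xi_j^\top,\ \ \xi_jU_j^\top,\ \ \varepsilon_j^2\xi_j\xi_j^\top,\ \ \sqrt N e_j\xi_j\big).$$

### 3.2 Convex Gaussian approximation

The assumptions are those of LFW, read as explained in Remark 3.1.

**(A1)** The state chain has a unique invariant law, with density $\mu$. Both $\mu$ and the initial density $\nu_0$ lie between two positive constants.

**(A2)** (i) With $u(s,a)=\mathbb E\{U(S_{0,1})\mid S_{0,0}=s,A_{0,0}=a\}$, there is $\bar c>0$ such that
$$\frac1T\sum_{t<T}\mathbb E\big[(\xi\xi^\top-\gamma^2uu^\top)(S_{0,t},A_{0,t})\big]\succeq\bar cI.$$
(ii) Either $T$ is bounded or the chain is geometrically ergodic.

**(A3)** Rewards are bounded by a constant $c_0$. The variance of $\varepsilon_{0,t}$ given the past and $(S_{0,t},A_{0,t})$ is $\omega(S_{0,t},A_{0,t})\ge1/c_0$.

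**Remark 3.1** (Geometric ergodicity). Consider a stationary process $F(\dots,\zeta_{t-1},\zeta_t)$ with i.i.d. inputs. Its dependence measure $\delta(k)$ is the $L^1$ size of the change caused by resampling $\zeta_{t-k}$ (Wu 2005). In (A2)(ii), *any one* of the following suffices, for some $\chi<1$.

- (a) The stationary state chain has $\delta(k)\lesssim\chi^k$, and the transition density is bounded.
- (b) The stationary version of $(S_{0,t},H_{0,t})$ has $\delta(k)\le N^C\chi^k$.
- (c) $\int\|P^k(s,\cdot)-\mu\|_{\rm TV}\,d\mu(s)\lesssim\chi^k$.

Reading (a) is the definition in LFW together with a consequence of the smoothness conditions in their Section F.1. Reading (b) says that the summands inherit the decay from the states, as their (S.23) takes for granted for $\varepsilon_j\xi_j$. Reading (c) is the classical one, assumed in the lemmas they import from Shi et al. (2022). Decay of $\delta(k)$ for the states alone is not enough: Proposition B.1 shows that the conclusion can then fail.

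Let $\mathcal E$ be the event that $\hat\Sigma$ is invertible and $\|\hat\Sigma^{-1}\|\le4/\bar c$. Put
$$\rho_N=K^{7/8}N^{-1/4}(\log N)^{3/4}.$$

**Theorem 3.1.** *Assume (A1)–(A3) and $\sqrt N\epsilon_K\to0$. Suppose that $K=o(N^{2/7}/\log N)$, or more generally that $\rho_N\to0$. Then $\mathbb P(\mathcal E)\to1$. If $\mathbf Z_\pi\sim\mathcal N(0,\Lambda_\pi)$, where $\Lambda_\pi$ is either $\mathbb E(\hat\Lambda\mid\mathcal E)$ or $\Lambda$, then*
$$\sup_{\mathbb O\text{ convex}}\big|\mathbb P(\sqrt N\hat\theta\in\mathbb O)-\mathbb P(\mathbf Z_\pi\in\mathbb O)\big|=O\big(\rho_N+\sqrt N\epsilon_K\big)\to0.\tag{3.2}$$
*The same bound holds with $O_p$ in place of $O$ for the bootstrap law $\mathcal N(0,\hat\Lambda)$.*

**Remark 3.2** (Covariance and bias). LFW write $\Lambda_\pi=\mathbb E\hat\Lambda$, while their proof works with $\Lambda$. The unconditional expectation is undefined in general, because $\hat\Sigma$ is singular whenever some action is never taken. This is why we condition on $\mathcal E$.

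Their proof also sets $\epsilon_K=0$ at the outset (Section G.2), a case our condition includes. Some restriction on the bias is necessary. For $K=m=n=1$, $\Phi=1$ and $\gamma=0$, the estimator is the mean of the rewards and $\hat\Lambda$ is their sample variance, which ignores their autocorrelation.

**Remark 3.3** (Confidence regions). For a fixed scale function $L>0$ and any $q$, the set $\{\theta:|U(s)^\top\theta|\le qL(s)\text{ for all }s\}$ is convex. The bootstrap therefore estimates the distribution function of $\sup_s\sqrt N|U(s)^\top\hat\theta|/L(s)$ uniformly in $q$.

## 4 Conclusion and future work

The convex Gaussian approximation for OPE follows from a delayed Taylor expansion, a variance bound and a short computation on polytopes. We have not optimized the speed of convergence: $\rho_N$ is roughly the square root of the bound that LFW give for the linear term in their (S.39). It would be interesting to find an equally short argument that reaches $K$ near $N^{2/5}$.

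# Supplementary materials

## A Technical proofs

Take $N\ge3$ so large that $\rho_N\le1$ and $\sqrt N\epsilon_K\le1$. In particular $K^3\le N$. Since $|Q|\le c_0/(1-\gamma)$, (3.1) gives
$$|\varepsilon_j|\lesssim1,\qquad|\xi_j|+|U_j|\lesssim\sqrt K,\qquad|H_j|\lesssim K.$$
By (A1), $c\mu\le\nu_0\le C\mu$ for positive constants $c,C$. The kernel $P$ preserves order and fixes $\mu$, so the density $\nu_t$ of $S_{0,t}$ satisfies
$$c\mu\le\nu_t\le C\mu\qquad\text{for all }t.\tag{S.1}$$

### A.1 Dependence measure and geometric ergodicity

Assumption (A2)(ii) enters only through the next lemma.

**Lemma A.1.** *There is a positive integer $\ell\lesssim\log N$ such that $\mathbb E|\mathbb E(H_j\mid\mathcal F_{j-\ell})-\mathbb EH_j|\le1/N$ for every $j$.*

*Proof.* Let $j$ correspond to $(i,t)$. If $t<\ell$, then $\mathcal F_{j-\ell}$ involves only earlier trajectories and the left side is zero. So $\ell=T$ works when $T$ is bounded.

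If $t\ge\ell$, then $\mathbb E(H_j\mid\mathcal F_{j-\ell})=P^{\ell-1}f(S_{i,t-\ell+1})$, where $f(s)=\mathbb E(H_{0,0}\mid S_{0,0}=s)$. By (S.1) it suffices to show, for some $C$ and $\chi<1$, that
$$\int|P^kf-\mu(f)|\,d\mu\le N^C\chi^k,$$
and then to take $\ell$ a large multiple of $\log N$.

Under (c), this is immediate from $|f|\lesssim K$.

For the other readings, work with the stationary process and let $\mathcal H_t=\sigma(\zeta_s:s\le t)$. Under (b), the integral is at most
$$\sum_{t\le0}\mathbb E\big|\mathbb E(H_{0,k}\mid\mathcal H_t)-\mathbb E(H_{0,k}\mid\mathcal H_{t-1})\big|\le\sum_{t\le0}\delta(k-t).$$

Under (a), $P$ has a bounded kernel and is therefore compact on the mean-zero subspace of $L^2(\mu)$. For $g$ in that subspace, $\|P^kg\|_{L^2}\le\|\mathbb E\{g(S_{0,0})\mid\mathcal H_{-k}\}\|_{L^2}\to0$, by backward martingale convergence and the zero–one law. Compactness upgrades this to $\|P^kP\|\to0$, so $\|P^k\|$ decays geometrically. Apply this to the coordinates of $f-\mu(f)$. □

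### A.2 Proof of Theorem 3.1

Two general lemmas come first.

**Lemma A.2** (Replacement with a delayed Hessian). *Let $X_1,\dots,X_N$ be $(\mathcal F_j)$-martingale differences in $\mathbb R^p$, and put $V_j=\mathbb EX_jX_j^\top$. Suppose that, for a constant $\kappa>0$ and an integer $\ell\ge1$,*
$$|X_j|\lesssim\sqrt p,\qquad V_j\succeq\kappa I,\qquad\mathbb E|\mathbb E(X_jX_j^\top\mid\mathcal F_{j-\ell})-V_j|\le1/N.$$
*Then $\mathcal W\big(\sum_jX_j,\ \mathcal N(0,\sum_jV_j)\big)\lesssim p^{3/2}\sqrt\ell\,\log N$.*

*Proof.* Let $M_j=X_1+\dots+X_j$, with $M_j=0$ for $j\le0$. Take $Y_j\sim\mathcal N(0,V_j)$ for $j\le N$ and $Y_{N+1}\sim\mathcal N(0,\kappa I)$, independent of each other and of $\mathcal F_N$. For a 1-Lipschitz $g$, put
$$g_j(x)=\mathbb Eg(x+Y_{j+1}+\dots+Y_{N+1}).$$
Up to an error of $2\mathbb E|Y_{N+1}|\lesssim\sqrt p$, the difference $\mathbb Eg(M_N)-\mathbb Eg(Y_1+\dots+Y_N)$ equals
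$$\mathbb Eg_N(M_N)-g_0(0)=\sum_{j=1}^N\mathbb E\{g_j(M_{j-1}+X_j)-g_j(M_{j-1}+Y_j)\}.\tag{S.2}$$

The Gaussian sum defining $g_j$ has covariance at least $\tau_jI$, where $\tau_j=\kappa(N+1-j)$. Hence $g_j(x)=\mathbb E\tilde g_j(x+\sqrt{\tau_j}Z)$ for some 1-Lipschitz $\tilde g_j$. Differentiating the Gaussian density gives, for a unit vector $v$,
$$v^\top\nabla^2g_j(x)v=\tau_j^{-1}\,\mathbb E\big[\tilde g_j(x+\sqrt{\tau_j}Z)\{(v^\top Z)^2-1\}\big].$$
Thus $\|\nabla^2g_j(x)-\nabla^2g_j(y)\|\le2|x-y|/\tau_j$. Subtracting $\tilde g_j(x)$ from the first factor in the expectation also gives $\|\nabla^2g_j\|\lesssim\sqrt p$, and so $|\nabla^2g_j|\lesssim p$. By Taylor's formula, for all $x,y,h$,
$$\big|g_j(x+h)-g_j(x)-h^\top\nabla g_j(x)-\tfrac12h^\top\nabla^2g_j(y)h\big|\le\tau_j^{-1}|h|^2(|h|+|x-y|).$$

Apply this in (S.2) with $x=M_{j-1}$, with the delayed point $y=M_{j-\ell}$, and with $h=X_j$ or $h=Y_j$. The constant terms cancel and the linear terms have mean zero. Because $M_{j-\ell}$ is $\mathcal F_{j-\ell}$-measurable, the quadratic terms contribute
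$$\tfrac12\Big|\mathbb E\big\langle\nabla^2g_j(M_{j-\ell}),\ \mathbb E(X_jX_j^\top\mid\mathcal F_{j-\ell})-V_j\big\rangle\Big|\lesssim p/N.$$

Orthogonality of martingale differences gives $\mathbb E|M_{j-1}-M_{j-\ell}|\lesssim\sqrt{\ell p}$. Also $|X_j|\lesssim\sqrt p$, while $Y_j$ is independent of the martingale and $\mathbb E|Y_j|^4\le3(\operatorname{tr}V_j)^2\lesssim p^2$. Both remainders therefore have mean $\lesssim p^{3/2}\sqrt\ell/\tau_j$. Sum over $j$ and use $\sum_j\tau_j^{-1}\lesssim\log N$. □

**Lemma A.3** (From Lipschitz functions to convex sets). *Every integrable random vector $X$ in $\mathbb R^p$ satisfies $\mathcal K(X,Z)\le\{6p^{1/4}\mathcal W(X,Z)\}^{1/2}$.*

*Proof.* By inner regularity and taking convex hulls, it suffices to treat nonempty compact convex sets. Each is a decreasing intersection of bounded polytopes. So consider a bounded polytope $\{g\le0\}$, where $g(x)=\max_i(v_i^\top x-c_i)$ and the $v_i$ are finitely many distinct unit vectors. Note that $g$ is 1-Lipschitz.

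We claim that the density of $g(Z)$ is at most $3p^{1/4}$. Fix $t>\min g$ and put $h_i=c_i+t$. Let $F_i$ be the face of $\{g\le t\}$ on which $v_i^\top x=h_i$, and let $w_i$ be the surface integral over $F_i$ of the standard Gaussian density $\varphi$. By Fubini's theorem, the density of $g(Z)$ at $t$ is $\sum_iw_i$. The divergence theorem for the field $x\varphi(x)$ gives
$$\sum_ih_iw_i=\int_{\{g\le t\}}(p-|x|^2)\varphi(x)\,dx\le\sqrt{\operatorname{Var}|Z|^2}=\sqrt{2p}.$$

Let $a=p^{-1/4}$. The prisms $\{x+sv_i:x\in F_i,\ 0<s<a\}$ are disjoint, because $x$ is the point of $\{g\le t\}$ nearest to $x+sv_i$. On them,
$$\varphi(x+sv_i)=\varphi(x)e^{-sh_i-s^2/2}\ge\varphi(x)(1-sh_i-s^2/2).$$
Their total Gaussian mass is at most one, so
$$1\ge\Big(a-\frac{a^3}6\Big)\sum_iw_i-\frac{a^2}2\sqrt{2p}\ \ge\ \frac56\,p^{-1/4}\sum_iw_i-\frac1{\sqrt2}.$$
This proves the claim.

Now bound $\mathbf 1_{(-\infty,0]}$ above and below by linear ramps of width $\eta$, and compose with $g$. This gives
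$$|\mathbb P\{g(X)\le0\}-\mathbb P\{g(Z)\le0\}|\le\mathcal W(X,Z)/\eta+\tfrac32p^{1/4}\eta.$$
Optimize over $\eta$. □

*Proof of Theorem 3.1.* Let $p=mK$, take $\ell$ from Lemma A.1, and put $\sigma=K\sqrt{\ell/N}$. Then $K^{3/4}\sigma\log N\lesssim\rho_N^2$. The vectors $X_j=\varepsilon_j\xi_j$ are martingale differences. Write
$$W=\frac1{\sqrt N}\sum_jX_j,\qquad\hat B=\frac1{\sqrt N}\sum_je_j\xi_j,\qquad B=\mathbb E\hat B.$$

**Population matrices.** By (3.1) and (S.1), $\|\mathbb E\xi_j\xi_j^\top\|+\|\mathbb EU_jU_j^\top\|\lesssim1$. Cauchy–Schwarz then gives $\|\Sigma\|+\|\Omega\|\lesssim1$ and $|B|\lesssim\sqrt N\epsilon_K$.

By (S.1) again, the matrices $\mathbb E\xi_j\xi_j^\top$ lie within a constant factor of one another in the semidefinite order. By (A2)(i) their average is at least $\bar cI$. With (A3), this gives $V_j=\mathbb EX_jX_j^\top\succeq\kappa I$ for a constant $\kappa>0$, and hence $\Omega\succeq\kappa I$.

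Finally, condition on $(S_{i,t},A_{i,t})$ to replace $U_j$ by $u(S_{i,t},A_{i,t})$ in $\Sigma$. The inequality $x^2-\gamma xy\ge(x^2-\gamma^2y^2)/2$ and (A2)(i) give $v^\top\Sigma v\ge\bar c|v|^2/2$ for all $v$. In particular $\|\Sigma^{-1}\|\le2/\bar c$.

**Sample averages.** Consider the terms $\mathbb E\langle H_j-\mathbb EH_j,H_k-\mathbb EH_k\rangle$. Fewer than $2\ell N$ of them have $|j-k|<\ell$, and each of those is $O(K^2)$. Every other term is $O(K/N)$ by Lemma A.1. Therefore
$$\mathbb E\Big|\frac1N\sum_j(H_j-\mathbb EH_j)\Big|^2\lesssim\sigma^2.\tag{S.3}$$
This bounds both $\mathbb E|\hat\Sigma-\Sigma|^2$ and $\mathbb E|\hat B-B|^2$. Since $\mathcal E$ contains the event $|\hat\Sigma-\Sigma|\le\bar c/4$, we get $\mathbb P(\mathcal E^c)\lesssim\sigma^2\to0$.

**Linearization.** On $\mathcal E$ we have $\hat\Sigma\sqrt N\hat\theta=W+\hat B$. Since $\mathbb E|W|^2=\operatorname{tr}\Omega\lesssim K$ and $\mathbb E|\hat B|^2\lesssim1$,
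$$\mathbb E\big(N|\hat\theta|^2\mathbf 1_{\mathcal E}\big)\lesssim K.\tag{S.4}$$
Define
$$W'=W+\mathbf 1_{\mathcal E}\{\hat B-B+(\Sigma-\hat\Sigma)\sqrt N\hat\theta\}.$$
Then $\sqrt N\hat\theta=\Sigma^{-1}(W'+B)$ on $\mathcal E$. By (S.3), (S.4) and Cauchy–Schwarz, $\mathbb E|W'-W|\lesssim\sigma\sqrt K$.

**Gaussian approximation.** Lemma A.2 now gives $\mathcal W(W',\Omega^{1/2}Z)\lesssim\sigma\sqrt K\log N$. Apply Lemma A.3 to $\Omega^{-1/2}W'$. Since $\mathcal K$ is invariant under invertible affine maps,
$$\mathcal K\big(\sqrt N\hat\theta,\ \Sigma^{-1}(\Omega^{1/2}Z+B)\big)\lesssim(K^{3/4}\sigma\log N)^{1/2}+\mathbb P(\mathcal E^c)\lesssim\rho_N.$$
Deleting $B$ changes the Gaussian law by at most $|\Omega^{-1/2}B|\lesssim\sqrt N\epsilon_K$ in total variation. This proves (3.2) for $\Lambda_\pi=\Lambda$.

**Estimated covariance.** Put $\hat G=N^{-1}\sum_j\xi_j\xi_j^\top$ and $\tilde\Omega=N^{-1}\sum_j\varepsilon_j^2\xi_j\xi_j^\top$. We have $|\hat G|\lesssim K$ and $\|\mathbb E\hat G\|\lesssim1$. By (S.3), $\mathbb E|\hat G|^2\lesssim K$ and $\mathbb E|\tilde\Omega-\Omega|\lesssim\sigma$.

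Let $\Delta=\mathbf 1_{\mathcal E}\max_j|\hat\varepsilon_j-\varepsilon_j|$. Then $\Delta\lesssim\epsilon_K+\sqrt K|\hat\theta|\mathbf 1_{\mathcal E}$, so $\mathbb E\Delta^2\lesssim K^2/N$ by (S.4). The identity $|\sum_ja_j\xi_j\xi_j^\top|^2=\sum_{j,k}a_ja_k(\xi_j^\top\xi_k)^2$ shows that $|\hat\Omega-\tilde\Omega|\le|\hat G|\max_j|\hat\varepsilon_j^2-\varepsilon_j^2|$. Hence
$$\mathbb E\big(|\hat\Omega-\tilde\Omega|\mathbf 1_{\mathcal E}\big)\lesssim\mathbb E\{(\Delta+\Delta^2)|\hat G|\}\lesssim\sqrt{K^3/N}+K^3/N\lesssim\rho_N.$$

On $\mathcal E$, changing the three factors of $\hat\Lambda$ one at a time, starting with the middle one, gives $|\hat\Lambda-\Lambda|\lesssim|\hat\Omega-\Omega|+|\hat\Sigma-\Sigma|$. Consequently
$$|\mathbb E(\hat\Lambda\mid\mathcal E)-\Lambda|=O(\rho_N),\qquad|\hat\Lambda-\Lambda|=O_p(\rho_N).$$

It remains to show that $\mathcal K(\mathcal N(0,\Lambda'),\mathcal N(0,\Lambda))\lesssim|\Lambda'-\Lambda|$ for any covariance $\Lambda'$. Let $\lambda_i$ be the eigenvalues of $\Lambda^{-1/2}(\Lambda'-\Lambda)\Lambda^{-1/2}$. Since $\|\Lambda^{-1}\|\lesssim1$, we have $\sum_i\lambda_i^2\lesssim|\Lambda'-\Lambda|^2$. If $\sum_i\lambda_i^2>1/4$, there is nothing to prove. Otherwise the Kullback–Leibler divergence is $\frac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\frac12\sum_i\lambda_i^2$, and Pinsker's inequality finishes the proof. □

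## B The dependence measure of the states alone is insufficient

This section justifies the last sentence of Remark 3.1. The example hides an infinite-server queue with heavy-tailed service times, a standard source of long memory (Cox 1984), in the remote digits of the state.

**Proposition B.1.** *There is a model with $n=1$, $\epsilon_K=0$ and $K\asymp N^{1/4}$ that has the following properties. It satisfies (3.1), (A1), (A2)(i) and (A3). Its state chain is stationary, irreducible and aperiodic, with $\delta(k)\le2^{1-k}$. No sequence of centered Gaussian vectors $Z_N$ satisfies $\mathcal K(\sqrt N\hat\theta,Z_N)\to0$.*

*Proof.* **The chain.** Let $q_k=\lceil(k+2)^{11/10}\rceil$ for $k\ge1$. Independently for each $i\in\mathbb Z$, draw a fair bit $\eta_i$ and an independent integer lifetime $L_i\ge0$ with $\mathbb P(L_i\ge k)=2/q_k$. Set $D_{i,k}=\eta_i$ for $k\le L_i$. For $k>L_i$, draw $D_{i,k}$ independently and uniformly from $\{2,\dots,q_k-1\}$. Each $D_{i,k}$ is then uniform on $\{0,\dots,q_k-1\}$, so
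$$S_t=\sum_{k\ge1}\frac{D_{t-k,k}}{q_1\cdots q_k}$$
is uniform on $[0,1]$. Resampling the input $\zeta_i=(D_{i,k})_{k\ge1}$ changes only digit $t-i$ of $S_t$, so $\delta(k)\le2^{1-k}$.

Call $i$ *alive* at time $t$ if $1\le t-i\le L_i$. Almost surely finitely many indices are alive, and $S_t$ reveals their ages and bits. Hence $(S_t)$ is a Markov chain. From any such state, there is positive probability that no index is alive at the next step, and the next state then has a fixed law. Use that law also as the transition from the remaining null set of states. The chain is then irreducible and aperiodic, with a unique invariant law.

**The model.** Take one action, $\gamma=0$, and the trigonometric basis with $K$ odd, so that $|\Phi|^2=K$ and $\Sigma=I$. Put $\omega(S_t)=1+\eta_i$, where $i$ is the oldest index alive at time $t$, and put $\omega(S_t)=1$ if there is none. Let $R_t=\pm\sqrt{\omega(S_t)}$ with independent fair signs. Then $Q=0$, $\beta^*=0$, and the listed assumptions hold.

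**What a Gaussian approximation would imply.** The map $\Phi\Phi^\top$ is Lipschitz with constant $O(K^2)$. So case (b) of Lemma A.1 and the argument for (S.3) apply to this component of $H_j$, and $|\hat\Sigma-I|=o_p(1)$.

Given the states, $\sqrt N\hat\theta$ is a sum of vectors with independent signs. Its covariance is $\Gamma=\hat\Sigma^{-1}\tilde\Omega\hat\Sigma^{-1}$, where $0\preceq\tilde\Omega\preceq2\hat\Sigma$. Its squared norm has conditional mean $\operatorname{tr}\Gamma=\operatorname{tr}\tilde\Omega+o_p(\sqrt K)$ and conditional variance at most $2|\Gamma|^2=O_p(K)$. With $\bar\omega=N^{-1}\sum_{t<N}\omega(S_t)$, this gives
$$N|\hat\theta|^2=K\bar\omega+O_p(\sqrt K).$$

Suppose that $\mathcal K(\sqrt N\hat\theta,Z_N)\to0$. Since $\|\Gamma\|=O_p(1)$, testing on slabs shows that $\|\operatorname{Cov}Z_N\|=O(1)$, so $\operatorname{Var}|Z_N|^2=O(K)$. Testing on balls then gives constants $c_N$ with
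$$\bar\omega=c_N+O_p(N^{-1/8}).\tag{S.5}$$

**The contradiction.** Let $M=\lfloor N^{10/11}\rfloor$. Consider the event that no index is alive at time $0$, one index $i\in[0,N/2)$ has $L_i\ge2M$, and all other indices in that range have lifetime below $M$. Its probability is bounded away from zero, because $\prod_k(1-2/q_k)>0$ and $q_M\asymp q_{2M}\asymp N$.

On this event, $i$ is the oldest living index throughout $[i+M,i+2M]$, which lies in $[0,N)$ for large $N$. Flipping $\eta_i$ therefore moves $\bar\omega$ by at least $M/N$. The bits are independent of the lifetimes, so $\mathbb P\{|\bar\omega-c_N|\ge M/(2N)\}$ is bounded away from zero. Since $M/N\asymp N^{-1/11}\gg N^{-1/8}$, this contradicts (S.5). □
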